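# Newscast EM in log log n Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gossip cycles an M-step of Newscast EM needs. Kowalczyk and Vlassis gave the bound $0.581(\log n+2\log\frac{\sigma}{\varepsilon}+\log\frac1\delta)$ for bringing all $n$ nodes within $\varepsilon$ of an average with probability $1-\delta$, where $\sigma^2$ is the variance of the values and logarithms are binary. We show that for values with exponential tails, which include the statistics of a Gaussian mixture, the unmodified protocol needs only $\log\log n+2A\log\frac\sigma\varepsilon+O(1)$ cycles at any fixed confidence, with $A\approx0.5651$. This is exact up to the additive constant. When only the variance is known, we find the worst-case number of cycles up to a factor $1+o(1)$. The coefficient of $\log n$ is then $B\approx0.439$.

## 1 Introduction

When data are spread over a large network, even a simple statistical model has to be fitted through communication. Many fitting procedures need nothing from the network except averages, and they cannot proceed until every node has them. Their running time is therefore set by the node with the worst estimate.

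Gossip protocols compute averages by exchanges between random pairs of nodes [1, 2, 3]. Kowalczyk and Vlassis [4] used such a protocol, uniform Newscast, for the M-step of Gaussian mixture learning. Their main result is that each M-step converges exponentially fast. Quantitatively, they state that

$$\Big\lceil 0.581\Big(\log n+2\log\frac\sigma\varepsilon+\log\frac1\delta\Big)\Big\rceil \tag{1}$$

cycles bring all $n$ nodes within $\varepsilon$ of the mean of values with variance $\sigma^2$, with probability $1-\delta$. Here and below $\log$ is the binary logarithm and $\ln$ the natural one.

In this paper we replace (1) by matching upper and lower bounds for the same protocol. For the values that occur in an M-step, the term $0.581\log n$ becomes $\log\ln n$, and we find the number of cycles up to an additive constant (Theorems 1, 2 and 4). Under the hypothesis of (1) alone, we lower all three coefficients and find the exact leading term of the worst case (Theorem 3). The results concern large $n$, and we have not optimized the additive constants.

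The variance reduction factor $1/(2\sqrt e)$ behind (1) also appears in [5]. The standard guarantees for other averaging protocols likewise contain a term $\log n$ [2, 3, 6]. Later work on decentralized EM, such as [7, 8], modifies the iteration and studies its local convergence.

The closest result is due to Haeupler, Mohapatra and Su [9]. They approximate quantiles in $O(\log\log n+\log\frac1\varepsilon)$ rounds by tournaments, and prove a lower bound of $\frac12\log\log n$. They also describe a sample-doubling scheme, which could estimate the mean of bounded values. We owe to them and to [1] the idea that one round squares the fraction of exceptional nodes. What is new here is that plain pairwise averaging has this speed, also for unbounded values, with exact coefficients. Doubly logarithmic time is also known for broadcasting when nodes may choose their partners [10].

Sharp results for averaging over uniformly random pairs or blocks concern the $\ell^1$ distance [11, 12]. We use their view of a large value as a mass that breaks into fragments. The largest fragment is governed by the speed of a branching random walk, as in the analysis of Kac's walk in [13]. Our Lemma 7 adapts the martingale method of Kingman and Biggins for that speed [14, 15].

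## 2 Gaussian mixtures and EM

Node $i$ holds a sample $x_i\in\mathbb R^d$ from a mixture of $k$ Gaussians. The E-step of the EM algorithm [16] gives it responsibilities $q_i(s)\in(0,1]$ for the components $s=1,\dots,k$. The M-step computes weights $\pi_s$, means $m_s$ and covariances $C_s=\tilde C_s-m_sm_s^\top$ from

$$(\pi_s,\ \pi_sm_s,\ \pi_s\tilde C_s)=\frac1n\sum_{i=1}^nq_i(s)\,(1,\ x_i,\ x_ix_i^\top). \tag{2}$$

These are $d^*=k(1+d+d(d+1)/2)$ scalar averages. Whatever the responsibilities, the $i$th term of each is at most $1+|x_i|^2$ in absolute value, and this quantity has exponential tails.

To measure tails we define, for $z\in\mathbb R^n$,

$$\|z\|_p^p=\frac1n\sum_i|z_i|^p,\qquad M_\theta(z)=\frac1n\sum_ie^{\theta|z_i|},\qquad N(z)=\inf\{u>0:M_{1/u}(z)\le2\}.$$

The function $N$ is the usual subexponential norm. With $\|z\|_\infty=\max_i|z_i|$, it satisfies

$$\|z\|_1\le N(z),\qquad\|z\|_p\le CN(z),\qquad \frac{\|z\|_\infty}{\ln 2n}\le N(z)\le\frac{\|z\|_\infty}{\ln2}.$$

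Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on exponents such as $p$ and on parameters declared fixed. We assume that $n$ exceeds such a constant.

## 3 Newscast averaging and the variance

Node $i$ starts with a value $v_i$ as its estimate $\mu_i$ of the mean $\mu$ of all values. Nodes initiate contacts at a common constant frequency, so they do so in the same order in every cycle.

---
**One cycle of uniform Newscast** [4]

For $i=1,\dots,n$, perform *step* $i$:
1. Node $i$ draws $f(i)$ uniformly from $\{1,\dots,n\}$, independently of the past.
2. Nodes $i$ and $f(i)$ both adopt the average of their two estimates.

---

Let $z(t)$ be the vector of errors $\mu_i-\mu$ after $t$ cycles, so that $\sigma=\|z(0)\|_2$. We study

$$T=\min\{t:\|z(t)\|_\infty\le\varepsilon\}.$$

The protocol is linear and can be run from any vector $z$. We write $z'$ for the result of one cycle. An exchange preserves the sum of the entries and cannot increase $\sum_i\varphi(z_i)$ for convex $\varphi$. Hence $\|\cdot\|_p$, $\|\cdot\|_\infty$, $M_\theta$ and $N$ never increase, and all nodes remain accurate after time $T$. It also follows that altering one contact changes any later vector by at most $4\|z\|_\infty/n$ in the norm $\|\cdot\|_1$.

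We use two standard inequalities.

- *Efron–Stein* [17]. If altering any one of $m$ independent variables changes a function by at most $\Delta$, then its variance is at most $m\Delta^2$.
- *von Bahr–Esseen* [18]. Martingale differences $D_i$ satisfy $E|\sum_iD_i|^r\le2\sum_iE|D_i|^r$ for $1\le r\le2$.

Let $u_i$ be the entry of node $i$ just before step $i$.

**Lemma 1.** *For convex $\varphi\ge0$ we have $E\sum_i\varphi(u_i)\le2\sum_i\varphi(z_i)$. Moreover $EM_{2\theta}(z')\le4M_\theta(z)^2$ for all $\theta>0$.*

*Proof.* By convexity, $\varphi(u_j)\le\varphi(z_j)+\frac12\sum_{i<j}\varphi(u_i)\mathbf 1\{f(i)=j\}$. Since $f(i)$ is independent of $u_i$, taking expectations and summing over $j$ gives the first claim.

Every entry of $z'$ is the output of some step of the cycle, and a step writes at most two entries. If $\tilde u_i$ is the entry of $f(i)$ just before step $i$, then

$$\sum_je^{2\theta|z'_j|}\le2\sum_ie^{\theta|u_i|}e^{\theta|\tilde u_i|}.$$

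Given the past, $e^{\theta|\tilde u_i|}$ has mean at most $M_\theta(z)$. Now apply the first claim. $\square$

The decay of an error depends on how long its node must wait for its turn. For this reason the bound $1/(2\sqrt e)\approx0.303$ on the one-cycle variance ratio in [4, Lemma 1] does not hold for every vector. Start from the unit vector $e_n$. Each of the first $n-1$ initiators holds zero, so its step multiplies the expected sum of squares by $1-\frac1{2n}$ and the expected square of entry $n$ by $1-\frac3{4n}$. The last step removes half of that square, up to $O(1/n)$. The expected variance ratio thus tends to $e^{-1/2}-\frac12e^{-3/4}\approx0.370$.

We therefore weight the nodes by their waiting times. For $p\ge2$ let $a=2^{-p}$, and let $b$ be the positive root of

$$G(b)=ae^b\big(a+(2-a)b+b^2\big)-(a+b)^2. \tag{3}$$

The function $G(b)/b^2$ is a power series with constant term $3a-a^2/2-1<0$ and all other coefficients positive. So the root is unique and simple, and it depends smoothly on $p$. Put

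$$\gamma_p=1-a+b,\qquad w(r)=\Big(1+\frac ab\Big)e^{-b(1-r)}-\frac ab\quad(0\le r\le1).$$

The function $w$ is increasing, and (3) gives $w(0)=a(1+b-a)/(a+b)>0$. Moreover

$$w(1)=1,\qquad w'=bw+a,\qquad w(0)=a\Big(1+\int_0^1w\Big), \tag{4}$$

where the last identity follows from $b\int_0^1 w=1-w(0)-a$. The potential

$$\Psi_p(z)=\frac1n\sum_jw(j/n)\,|z_j|^p$$

lies between $c\|z\|_p^p$ and $\|z\|_p^p$.

Just before step $i$, we give node $j$ the weight $w_j=w(r/n)$, where $r\in\{1,\dots,n\}$ and $r\equiv j-i+1\pmod n$. If $y$ is the current vector, we write $L_i=\frac1n\sum_jw_jy_j$.

**Lemma 2.** *Let $2\le p<q\le2p$. For every $z$ we have $\Psi_p(z')=e^{-\gamma_p}\Psi_p(z)+D+R$, where $ED=0$ and*

$$E|D|\le Cn^{p/q-1}\|z\|_q^p,\qquad E|R|\le C\|z\|_1\|z\|_{p-1}^{p-1}. \tag{5}$$

*If $p=2$ and $z$ has sum zero, then also*

$$E|R|\le C\|z\|_2\Big(\frac1n\sum_iEL_i^2\Big)^{1/2}+\frac Cn\|z\|_2^2. \tag{6}$$

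*Proof.* Consider step $i$, with current vector $y$ and $u=u_i$. Let $Z=\sum_jw_j|y_j|^p$, and mark quantities after the step by $+$. Then $w_i^+=1$, while $w_j^+=w_j-(bw_j+a)/n+O(n^{-2})$ for $j\ne i$. Given the past,

$$EZ^+=\sum_{j\ne i}w_j^+|y_j|^p+\frac1n\sum_{j\ne i}\Big[a(1+w_j^+)|u+y_j|^p-w_j^+|y_j|^p\Big]+\frac{|u|^p}n .$$

Write $|u+y_j|^p=|u|^p+|y_j|^p+\Delta_j$. The coefficient of $|y_j|^p$ becomes $(1-\gamma_p/n)w_j+O(n^{-2})$. By (4), the coefficient of $|u|^p$ is $w(0)+O(1/n)=w_i+O(1/n)$. Hence

$$Z^+=e^{-\gamma_p/n}Z+D_i+\Gamma_i+O\Big(\frac{|u_i|^p+\|z\|_p^p}n\Big),\qquad\Gamma_i=\frac an\sum_j(1+w_j)\Delta_j,$$

where $D_i$ is a martingale difference. Iterate over the $n$ steps and divide by $n$. Let $D$ collect the terms $D_i$ and let $R$ collect the rest. Each term enters with a deterministic factor of at most $1/n$.

Given the past, $Z^+$ is a constant plus a term of size at most $C(|u_i|^p+|y_{f(i)}|^p)$. Thus $E|D_i|^{q/p}\le C(E|u_i|^q+\|z\|_q^q)$. Lemma 1 and the von Bahr–Esseen inequality give $E|nD|^{q/p}\le Cn\|z\|_q^q$, which proves the bound on $D$.

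By Lemma 1, the $O(\cdot)$ terms contribute at most $C\|z\|_p^p/n\le C\|z\|_1\|z\|_{p-1}^{p-1}$ to $E|R|$. Since $|\Delta_j|\le C(|u|^{p-1}|y_j|+|u||y_j|^{p-1})$, we have

$$|\Gamma_i|\le C\big(|u_i|^{p-1}\|z\|_1+|u_i|\,\|z\|_{p-1}^{p-1}\big),$$

and Lemma 1 completes (5). If $p=2$ and the sum is zero, then $\Gamma_i=u_iL_i/2$. Then (6) follows from Cauchy–Schwarz and Lemma 1. $\square$

We abbreviate

$$\gamma=\gamma_2\approx1.2266,\qquad\lambda=e^{-\gamma}\approx0.2933,\qquad A=\frac{\ln2}\gamma\approx0.5651 .$$

Let $R_t$ be the remainder in Lemma 2, with $p=2$, for the cycle that starts from $z(t)$.

**Lemma 3.** *There is a constant $C_0$ such that, with $\lambda_n=\lambda e^{C_0/\sqrt n}$, we have $E\|z(t)\|_2^2\le C\sigma^2\lambda_n^t$ for all values and all $t$. If the values are assigned to the nodes in uniformly random order, then also $E|R_t|\le Cn^{-1/2}\sigma^2\lambda_n^t$.*

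*Proof.* We first show that the mean dynamics contracts quickly. The expected matrix $Q_i$ of step $i$ is symmetric and stochastic. On vectors $g$ of sum zero it acts by

$$Q_ig=\Big(1-\frac1{2n}\Big)\big[g-\omega g_i(e_i-\mathbf 1/n)\big],\qquad\omega=\frac n{2n-1}.$$

Apply the $n$ bracketed maps once each, in any order, and let $h_i$ be entry $i$ just before map $i$. Then $h_i=g_i+\frac\omega n\sum_{j\text{ before }i}h_j$, so $\|g\|_2\le(1+\omega)\|h\|_2$ and $\|h\|_2\le C\|g\|_2$. Map $i$ lowers the sum of squares by at least $(2\omega-\omega^2)h_i^2$. The corresponding product $Q$ of the $Q_i$ therefore satisfies

$$\|Qg\|_2^2\le\frac1e\Big(1-\frac{2\omega-\omega^2}{(1+\omega)^2}\Big)\|g\|_2^2\le\frac14\|g\|_2^2,$$

since the factor tends to $2/(3e)<1/4$.

After all the bracketed maps, entry $i$ equals $(1-\omega)g_i+O(\|h\|_2)$. Thus $\|Qg\|_\infty\le\frac13\|g\|_\infty+C\|g\|_2$. Iterating the two bounds gives

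$$\|Q^mg\|_\infty\le C2^{-m}\|g\|_\infty . \tag{7}$$

Now write $\langle g,y\rangle=\frac1n\sum_jg_jy_j$ and $V_t=E\|z(t)\|_2^2$. Consider $L_i$ in the cycle that starts from $z(t)$. It equals $\langle g,y\rangle$, where $g$ is the centered weight vector. At an earlier moment, in the cycle that starts from $z(r)$, its conditional expectation is $\langle\tilde g,\tilde y\rangle$. Here $\tilde y$ is the vector at that moment, and $\tilde g$ results from applying the intervening matrices $Q_j$ to $g$ in reverse order. By (7), $\|\tilde g\|_\infty\le C2^{r-t}$.

An exchange between entries $u$ and $\tilde u$ changes $\langle\tilde g,\cdot\rangle$ by at most $\|\tilde g\|_\infty|u-\tilde u|/n$. The increment of the Doob martingale of $L_i$ is this change minus its conditional mean. The same exchange lowers the sum of squares by $(u-\tilde u)^2/2$, so the numbers $(u-\tilde u)^2$ of that cycle add up to at most $2n\|z(r)\|_2^2$. Consequently

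$$EL_i^2\le\langle g_0,z(0)\rangle^2+\frac Cn\sum_{r\le t}4^{r-t}V_r, \tag{8}$$

for a deterministic vector $g_0$ of sum zero with $\|g_0\|_\infty\le C2^{-t}$.

Let $U_t=\max_{r\le t}\lambda^{-r}E\Psi_2(z(r))$. Since $4\lambda>1$, inequalities (6) and (8) and Cauchy–Schwarz give

$$E|R_t|\le C\lambda^tU_t\big((4\lambda)^{-t/2}+n^{-1/2}\big).$$

Hence $U_{t+1}\le U_t\big(1+C(4\lambda)^{-t/2}+Cn^{-1/2}\big)$. Multiplying these bounds proves the first claim.

Under a random assignment, the first term of (8) has mean $\|g_0\|_2^2\sigma^2/(n-1)$. So $EL_i^2\le C\sigma^2\lambda_n^t/n$, and (6) gives the second claim. $\square$

## 4 Newscast averaging and the largest error

The term $\log n$ in (1) comes from bounding the largest error by $\sqrt n\,\|z\|_2$. We avoid this loss by following the norm $N$. By Lemma 1 a cycle nearly halves the scale of the tail, while by Lemma 3 it multiplies the typical error by about $\sqrt\lambda\approx0.54$. The tail therefore keeps up with the variance.

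**Lemma 4.** *There are constants $c,C_1$ such that, for every $z$, with probability at least $1-n^{-c}$,*

$$N(z')\le\max\{N(z)/1.9,\ C_1\|z\|_2\}.$$

*Proof.* Scale so that $N(z)=1$. We may assume $\|z\|_2\le1/C_1$, since otherwise the claim follows from $N(z')\le1$. Lemma 1 gives $EM_2(z')\le16$. Let $\varphi(y)=\exp(1.9\min\{|y|,0.1\ln n\})$. For an absolute constant $C$ and all real $y$,

$$e^{1.9|y|}\le\varphi(y)+n^{-1/100}e^{2|y|},\qquad\varphi(y)\le1+C|y|+\tfrac1{64}e^{2|y|}.$$

With $C_1=4C$, the average $\frac1n\sum_j\varphi(z'_j)$ has mean at most $3/2$. The function $\varphi$ has Lipschitz constant at most $2n^{1/5}$, and $\|z\|_\infty\le\ln2n$. By Efron–Stein the average has variance at most $64n^{-3/5}(\ln2n)^2$, so it exceeds $7/4$ with probability $O(n^{-1/2})$.

By Markov's inequality, $n^{-1/100}M_2(z')$ exceeds $1/4$ with probability at most $64n^{-1/100}$. Outside these two events, $M_{1.9}(z')\le2$. $\square$

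A further $\ell=\lceil\log\ln n\rceil$ cycles turn a bound on $N$ into a bound at every node.

**Lemma 5.** *For all values and all $t\ge0$, both $EN(z(t))^2$ and $E\|z(t+\ell)\|_\infty^2$ are at most $C\lambda_n^tN(z(0))^2$.*

*Proof.* Since $N$ never increases and $1.9^{-2}+n^{-c}\le0.28$, Lemma 4 gives

$$EN(z(t+1))^2\le0.28\,EN(z(t))^2+C_1^2\,E\|z(t)\|_2^2 .$$

As $0.28<\lambda$, the first bound follows from Lemma 3.

For the second bound it suffices to show $E\|z(\ell)\|_\infty^2\le25$ when $N(z(0))=1$. Put $Y_j=\ln M_{2^j}(z(j))$ and $\xi_j=\max\{0,\,Y_{j+1}-2Y_j-\ln4\}$. Lemma 1 and Markov's inequality give $P(\xi_j>y)\le e^{-y}$, so $E\xi_j^2\le2$. Since $Y_0\le\ln2$,

$$\|z(\ell)\|_\infty\le2^{-\ell}(\ln n+Y_\ell)\le1+\ln8+\sum_{j<\ell}2^{-j-1}\xi_j .$$

The root mean square of the right side is at most $1+\ln8+\sqrt2<5$. $\square$

**Theorem 1.** *Let $N(z(0))\le\kappa$, $0<\varepsilon\le\kappa$ and $0<\delta<1$. With an absolute constant $C$, each of the following holds with probability at least $1-\delta$:*

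$$T\le\log\ln n+\Big(A+\frac C{\sqrt n}\Big)\Big(2\log\frac\kappa\varepsilon+\log\frac1\delta\Big)+C, \tag{9}$$

$$T\le1.14\Big(\log\ln n+\log\frac\kappa\varepsilon\Big)+C\Big(1+\frac{\log(1/\delta)}{\log n}\Big). \tag{10}$$

*Proof.* Bound (9) follows from Lemma 5 by Markov's inequality.

For (10), consider a block of $m$ cycles that starts from a vector of sum zero with $N=1$. By Efron–Stein, $\|z(t)\|_2^2$ has variance at most $64m(\ln2n)^4/n$ for $t\le m$. Let $n$ be large in terms of $m$. By Lemma 3, with probability at least $1-n^{-c}$ we have $\|z(t)\|_2\le C\lambda^{t/2}$ for all $t\le m$, and the event of Lemma 4 occurs in each cycle. Since $1/1.9<\sqrt\lambda$, this implies $N(z(m))\le C\lambda^{m/2}=C2^{-m/(2A)}$, with $C$ independent of $m$.

As $2A<1.131$, we can fix $m$ so that this bound is at most $2^{-m/1.135}$. Call a block good if it reduces $N$ by this factor. No block increases $N$, so

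$$J=\Big\lceil\frac{1.135}m\log\frac{\kappa\ln2n}\varepsilon\Big\rceil$$

good blocks suffice. The probability that at least $F$ of the first $J+F$ blocks are not good is at most $2^{J+F}n^{-cF}$. This is at most $\delta$ for $F=\lceil C(J+\log\frac1\delta)/\log n\rceil$, and then $m(J+F)$ is bounded by (10). $\square$

For example, bounded values reach any fixed accuracy at all nodes within $1.14\log\ln n+O(1)$ cycles, with probability $1-n^{-100}$. The dependence on $\delta$ in (10) has the right order. With probability at least $(en)^{-t}$, a given node contacts only itself for $t$ cycles and is contacted by no other node.

We turn to lower bounds. Given a set $S$, call its nodes *sheltered* at time $0$. A node stays sheltered as long as all its exchanges are with nodes that are sheltered at that moment.

**Lemma 6.** *Fix $\alpha>0$. If $|S|\ge\alpha n$, then with probability $1-o(1)$ some node is still sheltered after $\log\ln n-C$ cycles.*

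*Proof.* Suppose $\beta n$ nodes are sheltered at the start of a cycle, with $\beta\ge n^{-1/8}$. Count the sheltered nodes $i$ such that $f(i)$ is sheltered, $f(i)>i$, and no node other than $i$ selects $i$ or $f(i)$. Each of these nodes is sheltered at the end of the cycle. The count has mean

$$\binom{\beta n}2\frac1n\Big(1-\frac2n\Big)^{n-1}\ge\frac{\beta^2n}{16}.$$

Altering one contact affects only its initiator, its old and new targets, and at most one other node selecting each target. So the count has variance at most $25n$, and it is at least $\beta^2n/32$ except with probability $O(n^{-1/2})$.

By induction, with probability $1-o(1)$ the sheltered fraction after $j$ cycles is at least $32(\alpha/32)^{2^j}$, for all $j$ with $2^j\le\ln n/(8\ln(32/\alpha))$. $\square$

This lemma limits every protocol that communicates through these contacts, whatever its messages. Take $|S|=\lfloor n/2\rfloor$. A sheltered node cannot distinguish the all-zero input from the input that is zero on $S$ and one elsewhere. So within $\log\ln n-C$ cycles, any protocol misses an accuracy $\varepsilon<1/4$ on one of these inputs with probability at least $1/2-o(1)$. For bounded values at fixed accuracy, Newscast is thus optimal among these protocols up to an additive constant.

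For Newscast itself, the coefficient of $\log\frac1\varepsilon$ in (9) is exact as well.

**Theorem 2.** *Fix $K,\delta>0$. There is a constant $C$ with the following property. Let values with $N(z(0))\le K\sigma$ be assigned to the nodes in uniformly random order, and let $\sigma e^{-n^{1/3}}\le\varepsilon\le\sigma/C$. Then, with probability at least $1-\delta$,*

$$\Big|\,T-\log\ln n-2A\log\frac\sigma\varepsilon\,\Big|\le C .$$

*Proof.* The upper bound is (9), applied with $\delta/2$.

For the lower bound let $t\le2n^{1/3}$, so that $\lambda_n^t\le C\lambda^t$. Apply Lemma 2 with $p=2$ and $q=4$. By Lemmas 3 and 5, in the cycle that starts from $z(r)$, $r<t$, both $E|D|$ and $E|R|$ are at most $Cn^{-1/2}\sigma^2\lambda^r$. Summing gives

$$E\big|\lambda^{-t}\Psi_2(z(t))-\Psi_2(z(0))\big|\le Ctn^{-1/2}\sigma^2=o(\sigma^2).$$

Put $y=z(t)/(\sigma\lambda^{t/2})$. By this estimate and Lemma 5, with probability at least $1-\delta/4$ we have $\|y\|_2\ge c$ and $\|y\|_4\le C$. Hölder's inequality then gives $\|y\|_1\ge\|y\|_2^3/\|y\|_4^2\ge4c_1$, for a constant $c_1\in(0,1)$.

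Since $y$ has sum zero, its positive parts average at least $2c_1$. By Cauchy–Schwarz, the set $S=\{i:y_i>c_1\}$ satisfies $c_1\le(|S|/n)^{1/2}\|y\|_2$. Hence $|S|\ge cn$.

Choose the largest $t$ with $c_1\sigma\lambda^{t/2}\ge\varepsilon$. Then $0\le t\le2n^{1/3}$ and $t\ge2A\log\frac\sigma\varepsilon-C$. Apply Lemma 6 to $S$ from time $t$. A sheltered node holds a convex combination of the errors in $S$, so its error exceeds $\varepsilon$. $\square$

We now drop the assumption on the tails. A single value can then be as large as $\sigma\sqrt n$, and we must wait until its largest fragment is small. The relevant rate is

$$\nu=\max_{p\ge2}\frac{\gamma_p}p\approx0.789,\qquad B=\frac{\ln2}{2\nu}\approx0.439 .$$

The maximum exists. Indeed, (3) implies $e^b\le1/a$, so $\limsup_{p\to\infty}\gamma_p/p\le\ln2$, while $\gamma_5/5>0.78$. Let $q$ be the smallest maximizer. Since $\gamma_2/2<0.62$, we have $q>2$ and $B<A$, and the derivative of $\gamma_p$ at $q$ equals $\nu$.

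**Lemma 7.** *Let $W$ be the random matrix of $m$ cycles, and let $X=-\ln\max_iW_{ij}$ for a given node $j$. Then $EX^2\le Cm^2$. For every $\nu'>\nu$ there is an $m$ such that $EX\le\nu'm$ for all large $n$ and all $j$.*

*Proof.* Each exchange of node $j$ at worst halves $W_{jj}$. The number of these exchanges is $m$ plus a binomial variable of mean at most $m$. This gives the first claim.

Choose $2<r<p<q<2p$ and $\nu''$ so that $(\gamma_p-\gamma_r)/(p-r)<\nu''<\nu'$. This is possible with $r$ and $p$ close to $q$. By the minimality of $q$ we have $\gamma_p<p\nu$. Below, $o(1)$ refers to $n\to\infty$ with $h$ and $t$ held constant, and $c,C$ do not depend on $h$ or $t$.

Run the protocol from the indicator vector $y(0)$ of any $h$ nodes, and put $Z_p(t)=n\Psi_p(y(t))$. The entries stay in $[0,1]$ and sum to $h$, so (5) gives $nE|R|\le Ch^2/n$ for each of the exponents $r,p,q$. Hence

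$$EZ_r(t)\le he^{-\gamma_rt}+o(1),\qquad EZ_q(t)\le he^{-q\nu t}+o(1).$$

For the exponent $p$, inequality (5) and Jensen's inequality give $nE|D|\le Ch^{p/q}e^{-p\nu t}+o(1)$ in the cycle that starts at time $t$. Since $\gamma_p<p\nu$, summing a geometric series yields

$$E\big|e^{\gamma_pt}Z_p(t)-Z_p(0)\big|\le Ch^{p/q}+o(1).$$

Now $Z_p(0)\ge ch$. So except with probability $Ch^{p/q-1}+o(1)$, we have both $Z_p(t)\ge che^{-\gamma_pt}$ and $Z_r(t)\le h^2e^{-\gamma_rt}$. In that case

$$\|y(t)\|_\infty^{p-r}\ge c\,\frac{Z_p(t)}{Z_r(t)}\ge\frac ch\,e^{-(\gamma_p-\gamma_r)t}. \tag{11}$$

Next start from $e_j$. With probability $1-o(1)$, node $j$ selects $h$ distinct other nodes in the first $h$ cycles. The number of exchanges in these cycles that involve $j$ or a node it selects has mean at most $2h(h+1)$. So except with probability $C/h+o(1)$, these $h$ nodes each hold at least $2^{-h^3}$ after $h$ cycles.

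The protocol preserves entrywise inequalities. Thus (11) shows that $P(X>\nu''m)\le Ch^{p/q-1}+o(1)$ for $m=h+t$, when $t$ is large in terms of $h$. By Cauchy–Schwarz, $EX\le\nu''m+CmP(X>\nu''m)^{1/2}$. It remains to take $h$ large. $\square$

**Theorem 3.** *Fix $\eta\in(0,1)$, and for $0<\varepsilon\le\sigma$ put*

$$T^*=\max\Big\{B\Big(\log n+2\log\frac\sigma\varepsilon\Big),\ 2A\log\frac\sigma\varepsilon\Big\}.$$

*(a) For all values of variance $\sigma^2$ and all $\delta\in(0,1)$, we have $T\le(1+\eta)(T^*+A\log\frac1\delta)$ with probability at least $1-\delta$.*

*(b) If $\varepsilon\ge\sigma e^{-n^{1/3}}$, there are values of variance $\sigma^2$ for which $T\ge(1-\eta)T^*$ with probability at least $1-\eta$.*

*Proof.* We separate the few large entries from the rest. Fix $\rho<\rho'<1$ close to $1$, and a large constant $\Lambda$. Let $y_0$ be any vector that differs from $z(0)$ by a constant vector and has $\|y_0\|_2\le2\sigma$. Given $y_t$, let $h_t$ keep its entries of absolute value at most $\Lambda\|y_t\|_2$ and be zero elsewhere. Let $y_{t+1}$ result from applying cycle $t+1$ to $y_t-h_t$.

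The vector $g=y_t-h_t$ has at most $n/\Lambda^2$ nonzero entries. By Hölder's inequality, $\|g\|_1\|g\|_{p-1}^{p-1}\le\Lambda^{-2}\|g\|_p^p$. Lemma 2 therefore gives $E\Psi_p(y_{t+1})\le(e^{-\gamma_p}+C\Lambda^{-2})E\Psi_p(y_t)$, with $C$ independent of $\Lambda$. For $\Lambda$ large enough,

$$E\|y_t\|_p^p\le Ce^{-\rho'\gamma_pt}\|y_0\|_p^p\qquad(p=2,q).$$

We have $\|y_t\|_\infty^q\le n\|y_t\|_q^q$ and $n\|y_0\|_q^q\le(2\sigma\sqrt n)^q$. So Jensen's inequality gives

$$E\|y_t\|_\infty^2\le Cn\sigma^2e^{-2\rho\nu t}. \tag{12}$$

By linearity, $z(t)$ is the centered version of $y_t$ plus the sum, over $r<t$, of the centered version of $h_r$ run through cycles $r+1,\dots,t$. Note that $\lambda_n^{-\ell}\le4(\ln n)^2$. By Lemma 5, the maximum norm of term $r$ has mean square at most $C(\ln n)^2\lambda_n^{t-r}E\|y_r\|_2^2$. For $t-r<\ell$ this bound holds because the maximum norm does not increase. Also, the mean of $y_t$ is at most $\|y_t\|_2$ in absolute value, and $\lambda_n\le e^{-\rho'\gamma}$. The triangle inequality now gives

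$$E\|z(t)-y_t\|_\infty^2\le C(t+1)^2(\ln n)^2\sigma^2e^{-\rho'\gamma t}\le C(\ln n)^2\sigma^2e^{-\rho\gamma t}. \tag{13}$$

(a) Take $y_0=z(0)$. By (12), (13) and Markov's inequality, $P(T>t)\le\delta$ once $\rho t\ge T^*+A\log\frac1\delta+C\ln\ln n$. Since $T^*\ge B\log n$, the claim follows for $\rho$ close enough to $1$.

(b) If the second term of $T^*$ is the larger, then $\sigma/\varepsilon\ge n^c$. Apply Theorem 2 to an input that takes two values, one of them at $\lfloor n/2\rfloor$ nodes. Some assignment of these values has the required property.

Otherwise

$$\nu T^*=\ln\frac{\sigma\sqrt n}\varepsilon,\qquad\Big(\nu-\frac\gamma2\Big)T^*\le\frac12\ln n, \tag{14}$$

so $T^*$ is of order $\ln n$. Choose $\nu'>\nu$ and $\rho$ so that

$$(1-\eta)\nu'<\nu,\qquad(1-\eta)(\nu'-\rho\gamma/2)<\nu-\gamma/2 . \tag{15}$$

Take $m$ from Lemma 7, and let $t=Jm$ be the first multiple of $m$ above $(1-\eta)T^*$. Use the values $v=\frac{\sigma n}{\sqrt{n-1}}e_1$. They have variance $\sigma^2$, and $z_1(0)=\sigma\sqrt{n-1}$.

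With $y_0=v$, all the vectors $y_r$ are nonnegative. By (13) and a union bound, with probability $1-o(1)$,

$$\beta_r:=-\min_iz_i(r)\le\sigma(\ln n)^2e^{-\rho\gamma r/2}\qquad\text{for all }r\le t .$$

Split the $t$ cycles into blocks of length $m$, and set $j_0=1$. In the matrix of block $l$, let the largest entry of column $j_{l-1}$ be $e^{-X_l}$, and let $j_l$ be its row. Put $S_l=X_1+\dots+X_l$. Lemma 7 applies to each $X_l$ given the earlier blocks. By Doob's maximal inequality, with probability $1-o(1)$ we have $S_l\le\nu'lm+(\ln n)^{2/3}$ for all $l\le J$.

The block matrices are stochastic, so

$$z_{j_l}(lm)\ge e^{-X_l}z_{j_{l-1}}((l-1)m)-\beta_{(l-1)m}.$$

Multiplying by $e^{S_l}$ and summing gives

$$e^{S_J}z_{j_J}(t)\ge\sigma\sqrt{n-1}-\sum_{l\le J}e^{S_l}\beta_{(l-1)m}\ge\sigma\sqrt{n-1}-\sigma n^{o(1)}e^{(\nu'-\rho\gamma/2)t}.$$

By (14) and (15), the subtracted term is $o(\sigma\sqrt n)$. The same relations then give $z_{j_J}(t)\ge\sigma n^{1/2-o(1)}e^{-\nu't}>\varepsilon$. Hence $T>t$. $\square$

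Since $B<A<0.566$, part (a) with $\eta=0.02$ improves on (1) for all values, all $\varepsilon\le\sigma$ and all $\delta$, once $n$ exceeds an absolute constant.

## 5 The M-step of Newscast EM

The M-step of [4] uses weighted averages of local parameters. As observed there, it is equivalent to the following procedure.

---
**M-step of Newscast EM** (for node $i$)

1. For each component $s$, form the statistics $q_i(s)(1,x_i,x_ix_i^\top)$.
2. Run $\tau$ cycles of uniform Newscast on these statistics.
3. Read the result as $(\pi_{si},\ \pi_{si}m_{si},\ \pi_{si}\tilde C_{si})$, and set $C_{si}=\tilde C_{si}-m_{si}m_{si}^\top$.

---

Let $K_x$ be the norm $N$ of the vector $(1+|x_i|^2)_{i\le n}$. Centering at most doubles $N$, so Theorem 1 applies to each of the $d^*$ averages with $\kappa=2K_x$. This holds for any responsibilities, and hence in every iteration of EM.

A Gaussian mixture satisfies $Ee^{(1+|x|^2)/u}<2$ for some $u$. By the law of large numbers, almost surely $K_x\le u$ for all large $n$. Thus $K_x$ does not grow with the network.

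It remains to pass from statistics to parameters. Let $\pi_*=\min_s\pi_s$ and $H=K_x/\pi_*\ge1$. By (2), all entries of $m_s$ and $\tilde C_s$ are at most $H$ in absolute value. Let $\varepsilon\le1$, and suppose that node $i$ knows all statistics within $\varepsilon'=\varepsilon\pi_*/(16H^2)$. Then $\pi_{si}\ge\pi_*/2$, and

$$m_{si}-m_s=\frac{(\pi_{si}m_{si}-\pi_sm_s)-(\pi_{si}-\pi_s)m_s}{\pi_{si}}$$

has entries of size at most $4H\varepsilon'/\pi_*=\varepsilon/(4H)$. The same holds for $\tilde C_{si}-\tilde C_s$. So the entries of $C_{si}-C_s$ have size at most $(2+2H)\varepsilon/(4H)\le\varepsilon$. We now apply (9) to each average, with $\kappa/\varepsilon'=32H^3/\varepsilon$ and failure probability $\delta/d^*$. This proves:

**Theorem 4.** *Let $0<\varepsilon\le1$ and $0<\delta<1$. In every M-step of Newscast EM, with probability at least $1-\delta$, all nodes know every entry of every $\pi_s$, $m_s$ and $C_s$ within $\varepsilon$ after*

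$$\log\ln n+0.566\Big(2\log\frac{H^3}\varepsilon+\log\frac{d^*}\delta\Big)+C$$

*cycles, where $C$ is an absolute constant.*

As long as the mixing weights stay bounded away from zero, an M-step of fixed accuracy therefore takes time doubly logarithmic in the size of the network. By (10), this remains true with failure probability polynomially small in $n$.

The dependence on $n$ cannot be improved. Suppose the responsibilities are the posteriors under fixed parameters, and some posterior $p(s\mid x)$ is not constant in $x$. Then the values $q_i(s)$ are bounded, independent and identically distributed, with positive variance. Given their multiset their order is uniform, so Theorem 2 applies. In its range of $\varepsilon$, the weight $\pi_s$ alone needs $\log\ln n+2A\log\frac1\varepsilon-O(1)$ cycles.

## 6 Numerical values

All rates come from the scalar equation (3). Since $G(b)/b^2$ is increasing, two sign evaluations enclose the root. For $p=2$ it lies between $0.4765$ and $0.4767$.

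| $p$ | 2 | 4 | 5 | 5.2 | 6 | 8 |
|---|---|---|---|---|---|---|
| $b$ | 0.477 | 2.188 | 2.977 | 3.131 | 3.741 | 5.223 |
| $\gamma_p$ | 1.227 | 3.125 | 3.946 | 4.104 | 4.725 | 6.219 |
| $\gamma_p/p$ | 0.613 | 0.781 | 0.789 | 0.789 | 0.788 | 0.777 |

Theorem 3 uses the exact definition of $B$. Its quoted digits come from numerical maximization, which places $q$ near $5.2$. The column $p=5$ alone shows $B<0.44$.

## 7 Summary and extensions

We showed that uniform Newscast averages values with exponential tails in $\log\ln n+2A\log\frac\sigma\varepsilon+O(1)$ cycles, and that this count is exact. This reduces the dependence of the M-step of Newscast EM on the network size from logarithmic to doubly logarithmic, with no change to the algorithm. For values constrained only by their variance, a logarithmic term is unavoidable, and we determined its coefficient.

The constants $A$ and $B$ rely on the order of the nodes being the same in every cycle, but the term $\log\ln n$ does not. For any orders chosen in advance, Lemmas 1, 4 and 6 still apply, and each step multiplies the expected variance by at most $1-\frac1{2n}$. The same proof then gives (9) with $2\ln2$ in place of $A$. Our analysis does not cover the cache-based protocol of [4], or its partial M-steps, and sharp bounds for these would be a natural next step.

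## References

[1] R. Karp, C. Schindelhauer, S. Shenker, and B. Vöcking. Randomized rumor spreading. In *Proc. FOCS*, 2000.

[2] D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In *Proc. FOCS*, 2003.

[3] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Trans. Information Theory*, 52(6), 2006.

[4] W. Kowalczyk and N. Vlassis. Newscast EM. In *Advances in Neural Information Processing Systems 17*, 2005.

[5] M. Jelasity, A. Montresor, and O. Babaoglu. Gossip-based aggregation in large dynamic networks. *ACM Trans. Computer Systems*, 23(3), 2005.

[6] J.-Y. Chen and G. Pandurangan. Optimal gossip-based aggregate computation. arXiv:1001.3242, 2010.

[7] F. Andrade, M. A. T. Figueiredo, and J. Xavier. Distributed Banach-Picard iteration: application to distributed parameter estimation and PCA. arXiv:2106.10665, 2021.

[8] X. Li, S. Wu, B. Du, and H. Wang. Decentralized EM algorithm for Gaussian mixtures under data heterogeneity and partial labeling. arXiv:2411.05591, 2024.

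[9] B. Haeupler, J. Mohapatra, and H.-H. Su. Optimal gossip algorithms for exact and approximate quantile computations. In *Proc. PODC*, 2018.

[10] B. Haeupler and D. Malkhi. Optimal gossip with direct addressing. In *Proc. PODC*, 2014.

[11] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang. A phase transition for repeated averages. *Ann. Probab.*, 50(1), 2022.

[12] P. Caputo, M. Quattropani, and F. Sau. Repeated block averages: entropic time and mixing profiles. arXiv:2407.16656, 2024.

[13] V. Jain and C. Mizgerd. Total variation cutoff for Kac's walk on the sphere. arXiv:2607.13401, 2026.

[14] J. F. C. Kingman. The first birth problem for an age-dependent branching process. *Ann. Probab.*, 3(5), 1975.

[15] J. D. Biggins. Uniform convergence of martingales in the branching random walk. *Ann. Probab.*, 20(1), 1992.

[16] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B*, 39, 1977.

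[17] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*, Chapter 3. Oxford University Press, 2013.

[18] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36(1), 1965.
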